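# A proximal augmented Lagrangian algorithm whose speed depends only on the matrices, for convex quadratic or separable problems that may be infeasible

Claude

*Autonomous unpublished manuscript*

This paper deals with the minimization of $f(x)+h(Ax)$, where $f$ and $h$ are closed convex, $h$ is separable, and $f$ is separable or quadratic with Hessian $H$. The problem may be infeasible. Even for fixed matrices, the augmented Lagrangian algorithm with bounded parameters can be arbitrarily slow on such problems. We show that its proximal version loses this defect when the objective is multiplied by a weight that repeatedly runs through a geometric progression, the multiplier being reset at each pass. If the closest feasible problem has a primal-dual solution, its optimality conditions are satisfied to a relative accuracy $2^{-p}$ after $O(p^2)$ subproblems. The augmentation parameter is $4\chi\sqrt p$, where $\chi$ depends only on $A$ and $H$; an upper bound on it is assumed to be known. This yields a method that needs $O(\kappa\log(2\kappa)\,p^2\log^3p)$ products by $A$ and $A^{\mathsf T}$ and proximal evaluations of $f$ and $h$, where $\kappa=\chi\|A\|$. The linear dependence on $\kappa$ is optimal among support preserving first-order methods.

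**Keywords:** Augmented Lagrangian algorithm, closest feasible problem, condition number, convex quadratic optimization, first-order complexity, linear optimization, separable convex optimization.

**AMS Subject Classification:** 49M29, 65K05, 90C05, 90C20, 90C25, 90C60.

## 1 Introduction

The object of this study is the problem

$$\inf_{x\in\mathbb R^n}\ f(x)+h(Ax),\tag{1.1}$$

in which $A\in\mathbb R^{m\times n}$ is nonzero and $f$ and $h$ are closed proper convex functions. We have two cases in mind.

- In a *convex quadratic problem*, $f(x)=g^{\mathsf T}x+\frac12x^{\mathsf T}Hx$ with $H\succcurlyeq0$, and $h$ is the indicator function of a nonempty box $[l,u]$, whose bounds may be infinite.
- In a *separable problem*, $f(x)=\sum_jf_j(x_j)$ and $h(y)=\sum_ih_i(y_i)$. The functions $f_j$ and $h_i$ need not be smooth, strongly convex, or polyhedral. Linear optimization, convex network flows, optimal transport, and $\ell_q$ regression have this form.

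The *feasible shifts* are the elements of $\mathcal S:=\operatorname{dom}h-A\operatorname{dom}f$, and $\bar s$ denotes the projection of zero on the closure of $\mathcal S$. Following Chiche and Gilbert [7; 2016], we call the minimization of $f(x)+h(Ax+\bar s)$ the *closest feasible problem*. It coincides with (1.1) when that problem is feasible.

We write $(d,s)\in T(x,\lambda)$ when

$$d-A^{\mathsf T}\lambda\in\partial f(x)\qquad\text{and}\qquad\lambda\in\partial h(Ax+s).\tag{1.2}$$

This says that $(x,\lambda)$ is a primal-dual solution to the minimization of $f(x)-d^{\mathsf T}x+h(Ax+s)$. We call $d$ a *tilt*. The goal is to satisfy (1.2) with a small *residual* $(d,s-\bar s)$.

For a convex quadratic problem whose closest feasible problem is bounded, the augmented Lagrangian (AL) algorithm with parameters $r_k$ generates points $(0,s_k)\in T(x_k,\lambda_k)$. The main result of [7], which extends the one of Delbos and Gilbert [11; 2005] for feasible problems, is the estimate

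$$\|s_{k+1}-\bar s\|\leqslant\frac L{r_k}\,\|s_k-\bar s\|\qquad(k\geqslant1).\tag{1.3}$$

Its purpose is to obtain a prescribed speed from the first iteration, with subproblems that remain well conditioned. But $L$ depends on $g$, $l$, $u$, and $\lambda_0$, and it has no bound in terms of the matrices and of the distance from $\lambda_0$ to the optimal multipliers.

**Example 1.1 (two close constraints)** Minimize $\frac12x^2-x$ subject to $x\leqslant0$ and $x\leqslant\varepsilon$, where $0<\varepsilon\leqslant1$. Start from $\lambda_0=0$, which is at distance $1$ from the optimal multiplier $(1,0)$. The update $\lambda_{k+1,i}=\max(0,\lambda_{k,i}+r_k(x_{k+1}-u_i))$ increases $|\lambda_{k,1}-\lambda_{k,2}|$ by at most $r_k\varepsilon$.

Suppose that $\|s_k\|<\varepsilon/2$. The two multipliers are not both positive, since this would give $s_{k,2}-s_{k,1}=\varepsilon$. Their sum is $1-x_k>1/2$. Therefore $r_0+\dots+r_{k-1}>1/(2\varepsilon)$. With bounded parameters, the number of iterations is thus at least of order $1/\varepsilon$. $\square$

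With equality constraints only, a quadratic problem is a linear system, and the cost of solving it iteratively is governed by a condition number of its matrices. This paper shows that the same is true, up to logarithmic factors, with inequality constraints, consistent or not, and with arbitrary separable convex terms.

The relevant number is $\kappa:=\chi\|A\|$, where $\chi$ is given by proposition 2.3. For a separable problem, $\chi$ is the largest norm of the inverse of a nonsingular square submatrix of $A$. For a quadratic problem, it is a similar function of $(H,A)$. Assume that the closest feasible problem has a primal-dual solution $(\bar x,\bar\lambda)$, and let $x_0$ be the starting point. For any integer $p\geqslant4$, we reach the accuracy

$$\|(d,s-\bar s)\|\leqslant2^{-p}\left(\frac{\|(x_0-\bar x,\bar\lambda)\|}\chi+\|\bar s\|\right)\tag{1.4}$$

at the following costs.

- It takes $(p+1)(3p+1)$ proximal AL subproblems, all with the parameter $r=4\chi\sqrt p$ (theorem 3.3).
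- It takes $O(\kappa\log(2\kappa)\,p^2\log^3p)$ products by $A$ and $A^{\mathsf T}$ and evaluations of proximal mappings of $f$ and $h$ (theorem 4.2). In the worst case, a number of products of order $\kappa p$ is necessary for support preserving methods (proposition 4.4).

The hidden constants are absolute. When the closest feasible problem has no multiplier, the residual still decreases like $2^{-p/3}$, provided $\bar s\in\mathcal S$ and some shifted problem has a primal-dual solution (corollary 3.5).

These results have limits. The integer $p$ and an upper bound on $\chi$ are chosen in advance. The number $\chi$ is at most $\min(m,n)$ for a separable problem with a totally unimodular matrix, but it can be very large in general. The convergence is linear in the number of passes, not in the number of subproblems. Computations are assumed to be done in exact arithmetic.

The analysis of [7] was extended to general convex problems by Dai and Zhang [10; 2023] and by Andrews, Carpentier, and Taylor [2; 2025]. The latter obtain $\|s_k-\bar s\|=O((\sum_{j<k}r_j)^{-1/2})$ without a multiplier, which is sublinear for bounded parameters. In linear optimization, the linear rate of the restarted primal-dual hybrid gradient method [4; 2023] depends on the costs and right-hand sides. So does Hinder's bound [13; 2024] for totally unimodular matrices.

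Bounds that depend only on the matrix have long been known for combinatorial and interior point algorithms [23, 26; 1986-1996]. For first-order methods, the closest work we know is that of Cole, Hertrich, Tao, and Végh [8; 2024]. They solve linear problems with bounded variables by a variable fixing scheme. Its step count is cubic in a circuit imbalance of $A$ and contains further powers of $m$, $n$, and the norm of $A$. Theorem 4.2 is nearly linear in $\kappa$, has no other dependence on the dimensions, and covers nonlinear and infeasible problems. For smooth strongly convex objectives, it also extends to inequalities, up to logarithmic factors, the optimal number of matrix products known for equalities [20; 2022].

The proof does not use an error bound for $T$, which cannot be uniform in view of example 1.1. It uses two partial properties instead: primal solutions are Lipschitz in the shift, and multipliers are Lipschitz in the tilt. The algorithm is arranged so that these suffice. Its nested geometric progressions are reminiscent of double scaling for network flows [1; 1992].

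### Notation

The Euclidean norm and the associated matrix norm are denoted by $\|\cdot\|$. The rows of $A$ with indices in $J$ form the matrix $A_J$, whose pseudo-inverse is $A_J^\dagger$. For $w>0$, $T_w$ is the operator defined by (1.2) with $(wf,wh)$ in place of $(f,h)$. Thus $T_1=T$ and, for $c>0$,

$$(d,s)\in T_w(x,\lambda)\quad\Longleftrightarrow\quad(cd,s)\in T_{cw}(x,c\lambda).\tag{1.5}$$

### The cyclic augmented Lagrangian algorithm

Starting from $(x,\lambda)$, a step of Rockafellar's proximal AL algorithm [19; 1976] on the problem with weight $w$ computes the minimizer $(x^+,y^+)$ of the strongly convex function

$$(\xi,y)\mapsto w\,[f(\xi)+h(y)]+\lambda^{\mathsf T}(A\xi-y)+\frac r2\|A\xi-y\|^2+\frac1{2r}\|\xi-x\|^2.\tag{1.6}$$

It then sets $s^+:=y^+-Ax^+$, $\lambda^+:=\lambda-rs^+$, and $d^+:=(x-x^+)/r$. The optimality conditions of (1.6) read $(d^+,s^+)\in T_w(x^+,\lambda^+)$, and the error

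$$e:=(x^+,\lambda^+)+r(d^+,s^+)-(x,\lambda)\tag{1.7}$$

vanishes. We allow a nonzero error.

---

**CYCLIC AL ALGORITHM** to solve (1.1)

Initialization: choose $x_0\in\mathbb R^n$, $r>0$, $\gamma\geqslant2$, $\eta\geqslant0$, and an integer $p\geqslant1$; set $x:=x_0$ and $s:=0$.

For $i=0,1,\dots,p$, do the following *cycle*.

1. Set $\lambda:=0$ and $W_i:=\gamma^{4(p-i)}$.
2. For $w=\gamma^{-p},\gamma^{-p+1},\dots,W_i$, do the following *step*: find $(d^+,s^+)\in T_w(x^+,\lambda^+)$ whose error (1.7) satisfies
$$\|e\|\leqslant\eta\,r\,\|(d^+,s^+-s)\|,\tag{1.8}$$
then set $x:=x^+$, $s:=s^+$, and $\lambda:=\gamma\lambda^+$.
3. Denote the last quadruple $(x^+,\lambda^+,d^+,s^+)$ by $(x^{(i)},\lambda^{(i)},d^{(i)},s^{(i)})$.

Return $(x^{(p)},\lambda^{(p)},d^{(p)},s^{(p)})$.

---

Three comments are in order.

1. Since $W_p=1$, the returned quadruple satisfies (1.2). The algorithm does not need to know whether the problem is feasible, and it identifies no active set.
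2. After division by $w$, (1.6) has the penalty parameter $r/w$ and the proximal step-size $rw$. The former takes large values, as example 1.1 requires. What stays constant is their product $r^2$, and it is this product that governs the cost of a step (lemma 4.1).
3. A weight on the objective is used in [5; 2019] to detect infeasibility, and the related primal weight is tuned heuristically in [3; 2021]. Condition (1.8) is a relative error test in the spirit of [21; 1999]. It uses a difference of shifts, as the update rule of [7] does, because $s^+$ need not be small.

## 2 Problem structure

### 2.1 Monotonicity and the smallest shift

The operator $T_w$ is monotone. Indeed, the differences between two points of its graph satisfy

$$\Delta d^{\mathsf T}\Delta x+\Delta s^{\mathsf T}\Delta\lambda=(\Delta d-A^{\mathsf T}\Delta\lambda)^{\mathsf T}\Delta x+(A\Delta x+\Delta s)^{\mathsf T}\Delta\lambda\geqslant0.$$

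If $(d,s)\in T_w(x,\lambda)$, then $s\in\mathcal S$. For $s\in\mathcal S$, we measure the excess infeasibility by

$$\psi(s):=\left(\|s\|^2-\|\bar s\|^2\right)^{1/2}.$$

The projection inequality $\bar s^{\mathsf T}(s-\bar s)\geqslant0$ gives

$$\|s-\bar s\|\leqslant\psi(s).\tag{2.1}$$

### 2.2 Weighted pseudo-inverses

For a symmetric matrix $H\succcurlyeq0$, let

$$M:=\begin{pmatrix}H&A^{\mathsf T}\\-A&0\end{pmatrix},$$

and let $M_S$ be its principal submatrix with index set $S$. When $M_S$ is nonsingular, we extend $M_S^{-1}$ by zeros to a matrix of order $n+m$ and denote its upper right $n\times m$ block by $Z_S$. By convention, $\det M_\varnothing=1$ and $Z_\varnothing=0$.

The next lemma is a version of a classical bound on weighted least-squares solutions; see [22, 24, 6; 1989-1990], and [12; 2001] for the quadratic case. We prove it in the form that we need.

**Lemma 2.1 (convex combination)** *Let $D$ and $E$ be nonnegative diagonal matrices with $H+D\succ0$, and set*

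$$Z:=(H+D+A^{\mathsf T}EA)^{-1}A^{\mathsf T}E.$$

*Then $-Z$ is a convex combination of the matrices $Z_S$. If $D=0$, only the sets $S$ containing $\{1,\dots,n\}$ are needed.*

**Proof.** By continuity, we may assume that $E\succ0$. Let $\Lambda:=\operatorname{Diag}(D,E^{-1})$. The matrix $M+\Lambda$ has a positive definite symmetric part, and $-Z$ is the upper right block of its inverse. With $\pi_S:=\prod_{k\notin S}\Lambda_{kk}\geqslant0$, there hold

$$\det(M+\Lambda)=\sum_S\pi_S\det M_S\qquad\text{and}\qquad\operatorname{adj}(M+\Lambda)=\sum_S\pi_S\operatorname{adj}M_S,$$

where the adjugates are extended by zeros. The first identity is valid for every square matrix $M$. The second follows by differentiating it with respect to the entries of $M$. Each $\det M_S$ is nonnegative, since $M_S+M_S^{\mathsf T}\succcurlyeq0$. It therefore suffices to show that the upper right block of $\operatorname{adj}M_S$ vanishes when $M_S$ is singular.

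Let $H'$ and $B$ be the submatrices of $H$ and $A$ that appear in $M_S$. If $M_S(x,\lambda)=0$, then $Bx=0$ and $x^{\mathsf T}H'x=0$, so that $H'x=0$ and $B^{\mathsf T}\lambda=0$. The null space of $M_S$, and likewise that of $M_S^{\mathsf T}$, is thus the product

$$(\ker H'\cap\ker B)\times\ker B^{\mathsf T}.$$

If its dimension exceeds one, the adjugate is zero. Otherwise, it is spanned by a vector $v$ lying in one of the two factors. The adjugate is then a multiple of $vv^{\mathsf T}$, whose upper right block is zero.

Finally, when $D=0$, $\pi_S=0$ unless $S\supseteq\{1,\dots,n\}$. $\square$

### 2.3 The crossing property

The following property takes the place of the quasi-global error bound of [11, 7].

**Definition 2.2 (crossing constant)** A number $\chi\geqslant1/\|A\|$ is a *crossing constant* of (1.1) if, whenever $(d_1,s_1)\in T(x_1,\lambda_1)$ and $(d_2,s_2)\in T(x_2,\lambda_2)$, there is a pair $(x,\lambda)$ such that

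$$(d_1,s_2)\in T(x,\lambda),\qquad\|x-x_1\|\leqslant\chi\|s_1-s_2\|,\qquad\|\lambda-\lambda_2\|\leqslant\chi\|d_1-d_2\|.\tag{2.2}$$

We say that $(x,\lambda)$ is obtained by *crossing* the first point with the second. Nothing is required of $x-x_2$ and $\lambda-\lambda_1$, which may be large. By (1.5), property (2.2) then holds for every $T_w$, with the same constant.

Lipschitz dependence on the right-hand side is well known for linear problems [9, 17; 1986-1987] and quadratic problems [16; 1995]. Related proximity results for separable problems are in [14; 1990]. The proof below gives the existence of $(x,\lambda)$ and both inequalities at once.

**Proposition 2.3 (crossing constants depending only on the matrices)** *Suppose that $h$ is separable. Let $\theta(A)$ be the largest $\|A_J^\dagger\|$ over the sets $J$ of linearly independent rows. Then the following numbers are crossing constants:*

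*(i) $\max_S\|Z_S\|$, if $f(x)=\frac12x^{\mathsf T}Hx+\varphi(x)$ with $\varphi$ separable, closed, proper, and convex;*

*(ii) the largest $\|B^{-1}\|$ over the nonsingular square submatrices $B$ of $A$, if $f$ is separable;*

*(iii) $\theta(A)$ if $f$ is affine, and $(\mu_2/\mu_1)^{1/2}\,\theta(A)$ if $f$ is $C^2$ on $\mathbb R^n$ with $0\prec\mu_1I\preccurlyeq\nabla^2f\preccurlyeq\mu_2I$.*

**Proof.** Considering a single nonzero entry or row of $A$ shows that these numbers are at least $1/\|A\|$.

[Regularization] For $\nu>0$, let $h_\nu$ and $\varphi_\nu$ be the Moreau envelopes of $h$ and $\varphi$. Recall that $b=\nabla h_\nu(y)$ if and only if $b\in\partial h(y-\nu b)$. Set

$$f_\nu(x):=\tfrac12x^{\mathsf T}Hx+\varphi_\nu(x)+\tfrac\nu2\|x\|^2\ \text{ in case (i)},\qquad f_\nu(x):=f(x)+\tfrac\nu2\|x\|^2\ \text{ in case (iii)}.$$

By strong convexity, the system

$$\nabla f_\nu(x)+A^{\mathsf T}\lambda=d,\qquad\lambda=\nabla h_\nu(Ax+s)\tag{2.3}$$

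has a unique solution $(x,\lambda)$ for every $(d,s)$.

By the formula for the gradient of an envelope, every quadruple satisfying (1.2) is a limit, as $\nu\downarrow0$, of quadruples satisfying (2.3). Conversely, every such limit satisfies (1.2), since subdifferentials have closed graphs. It is therefore enough to prove (2.2) for (2.3), with a constant independent of $\nu$. Indeed, one then approximates the two given points and crosses the approximations. The resulting pairs are bounded by (2.2), and any cluster point has the required properties.

[Differences] The differences between two quadruples satisfying (2.3) verify

$$G\Delta x+A^{\mathsf T}\Delta\lambda=\Delta d\qquad\text{and}\qquad\Delta\lambda=E(A\Delta x+\Delta s).$$

Here $E$ is the nonnegative diagonal matrix of the difference quotients of the components of $\nabla h_\nu$. In case (i), $G=H+D$ with $D\succcurlyeq\nu I$ diagonal. In case (iii), $G$ is the average of $\nabla^2f_\nu$ on a segment. With $Z:=(G+A^{\mathsf T}EA)^{-1}A^{\mathsf T}E$, we obtain

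$$\Delta d=0\ \Longrightarrow\ \Delta x=-Z\Delta s,\qquad\qquad\Delta s=0\ \Longrightarrow\ \Delta\lambda=Z^{\mathsf T}\Delta d.$$

The solution to (2.3) for $(d_1,s_2)$ has the tilt of the first point and the shift of the second. Hence (2.2) holds with any common bound on the norms of the matrices $Z$.

[(i), (ii)] Lemma 2.1 gives (i). When $H=0$, a nonempty $M_S$ is nonsingular exactly when its block $B$ is square and nonsingular. Then $\|Z_S\|=\|B^{-1}\|$, which gives (ii).

[(iii)] Apply lemma 2.1 with $G$ in place of $H$ and $D=0$. Each set $S$ that is needed corresponds to a set $J$ of independent rows, and $-Z_Ss$ minimizes $x^{\mathsf T}Gx$ subject to $A_Jx=s_J$. Comparison with $A_J^\dagger s_J$ gives $\|Z_S\|\leqslant\operatorname{cond}(G)^{1/2}\|A_J^\dagger\|$. Now $\operatorname{cond}(G)$ is $1$ when $f$ is affine, and at most $\mu_2/\mu_1$ in the other case. $\square$

**Remark 2.4 (meaning of a small residual)** Suppose that $(d,s)\in T(x,\lambda)$ and $(0,\bar s)\in T(\bar x,\bar\lambda)$. Crossing these points gives a solution $\hat x$ to the closest feasible problem tilted by $d$. Hence, with $\Phi(\xi):=f(\xi)+h(A\xi+\bar s)$,

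$$\|x-\hat x\|\leqslant\chi\|s-\bar s\|\qquad\text{and}\qquad\Phi(\hat x)-\min\Phi\leqslant d^{\mathsf T}(\hat x-\bar x).\tag{2.4}$$

If $f$ is strongly convex with modulus $\mu$, it follows that $\|x-\bar x\|\leqslant\chi\|s-\bar s\|+\|d\|/\mu$. $\square$

## 3 Global convergence

In this section, $f$ and $h$ are arbitrary closed proper convex functions for which (1.1) has a crossing constant $\chi$. The parameters are supposed to satisfy

$$r\geqslant4\chi\sqrt N\qquad\text{and}\qquad\eta\leqslant\frac1{32N},\qquad\text{where }N:=\max(p,\gamma^2)\geqslant4.\tag{3.1}$$

Progress is measured by

$$\varepsilon_i:=\left(\|d^{(i)}\|^2+\psi(s^{(i)})^2\right)^{1/2},$$

which bounds $\|(d^{(i)},s^{(i)}-\bar s)\|$ by (2.1).

### 3.1 Analysis of a cycle

Within a cycle, the iterates are compared with solutions to problems whose shift follows the one produced by the algorithm. Consider a step with weight $w$ that starts from $(x,\lambda,s)$. A *reference* for that step is a point $(\hat d,\hat s)\in T_w(\hat x,\hat\lambda)$. We associate with it two nonnegative numbers, $V$ before the step and $Q$ after it:

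$$V^2:=\frac{\|x-\hat x\|^2}{r^2}+\frac{2\|\lambda-\hat\lambda\|^2}{r^2}+\psi(\hat s)^2,$$

$$Q^2:=\frac{\|x^+-\hat x\|^2}{r^2}+\|d^+-\hat d\|^2+\frac12\|s^+-\hat s\|^2+\psi(s^+)^2.$$

Multiplying the weight by $\gamma$ multiplies the error on the multiplier by $\gamma$. Point (ii) below shows that a change of reference cancels this loss almost entirely.

**Lemma 3.1 (one step)** *For any reference, the following properties hold:*

*(i) $(1-2\eta)\,Q\leqslant V+(1+\sqrt2\eta)\|\hat d\|+\sqrt2\eta\,\|\hat s-s\|$;*

*(ii) the next step, with weight $\gamma w$ and starting from $(x^+,\gamma\lambda^+,s^+)$, has a reference with tilt $\gamma\hat d$ and shift $s^+$, whose number $V_+$ satisfies $V_+\leqslant\exp(\chi^2/r^2)\,Q$.*

**Proof.** Write $e=(e_x,e_\lambda)$ and set

$$a:=\frac{x^+-\hat x}r,\qquad\delta:=d^+-\hat d,\qquad\sigma:=s^+-\hat s,\qquad v:=\frac{\lambda+e_\lambda-\hat\lambda}r.$$

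[(i)] By (1.7),

$$a+\delta=\frac{x+e_x-\hat x}r-\hat d\qquad\text{and}\qquad\frac{\lambda^+-\hat\lambda}r=v-s^+.$$

The monotonicity of $T_w$ therefore reads $\delta^{\mathsf T}a+\sigma^{\mathsf T}(v-s^+)\geqslant0$. Now

$$\begin{aligned}2\delta^{\mathsf T}a&=\|a+\delta\|^2-\|a\|^2-\|\delta\|^2,\\2\sigma^{\mathsf T}s^+&=\psi(s^+)^2-\psi(\hat s)^2+\|\sigma\|^2,\\2\sigma^{\mathsf T}v&\leqslant\tfrac12\|\sigma\|^2+2\|v\|^2.\end{aligned}$$

Hence $Q^2\leqslant\|a+\delta\|^2+2\|v\|^2+\psi(\hat s)^2$. By the triangle inequality,

$$Q\leqslant V+\|\hat d\|+\sqrt2\,\|e\|/r.$$

Since $\|(\delta,\sigma)\|\leqslant\sqrt2\,Q$, condition (1.8) gives $\|e\|/r\leqslant\eta(\sqrt2\,Q+\|\hat d\|+\|\hat s-s\|)$. Point (i) follows.

[(ii)] Cross the reference with the point computed by the step. This gives $(\hat d,s^+)\in T_w(\hat x^+,\hat\lambda^+)$ with

$$\|\hat x^+-\hat x\|\leqslant\chi\|\sigma\|\qquad\text{and}\qquad\|\hat\lambda^+-\lambda^+\|\leqslant\chi\|\delta\|.$$

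By (1.5), $(\gamma\hat d,s^+)\in T_{\gamma w}(\hat x^+,\gamma\hat\lambda^+)$, and we take this point as the new reference. The Cauchy-Schwarz inequality yields

$$\frac{\|x^+-\hat x^+\|^2}{r^2}\leqslant\left(\|a\|+\frac\chi r\|\sigma\|\right)^2\leqslant\left(1+\frac{2\chi^2}{r^2}\right)\left(\|a\|^2+\frac12\|\sigma\|^2\right).$$

Since $r\geqslant4\gamma\chi$, we also have $2\|\gamma\lambda^+-\gamma\hat\lambda^+\|^2/r^2\leqslant\|\delta\|^2$. Adding these two inequalities and $\psi(s^+)^2$ gives $V_+^2\leqslant(1+2\chi^2/r^2)\,Q^2$. $\square$

**Lemma 3.2 (one cycle)** *Let $x$ and $s$ be the values of these variables at the start of cycle $i$. Then, for any $(\hat d,\hat s)\in T(\hat x,\hat\lambda)$,*

$$\varepsilon_i\leqslant\frac2r\|x-\hat x\|+\frac{3\gamma^{-p}}r\|\hat\lambda\|+2\psi(\hat s)+3\eta\|\hat s-s\|+5W_i\|\hat d\|.\tag{3.2}$$

**Proof.** The weights of the cycle are $w_j=\gamma^{j-p}$ for $0\leqslant j\leqslant J$, with $w_J=W_i$ and $J\leqslant5p$. Take $(w_0\hat d,\hat s)\in T_{w_0}(\hat x,w_0\hat\lambda)$ as the first reference. Since the cycle starts with $\lambda=0$,

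$$V_0\leqslant\frac1r\|x-\hat x\|+\frac{\sqrt2\,\gamma^{-p}}r\|\hat\lambda\|+\psi(\hat s).$$

Define the subsequent references by point (ii) of lemma 3.1. Reference $j$ has the tilt $w_j\hat d$. For $j\geqslant1$, its shift is the current shift of the algorithm, so that the last term in point (i) vanishes.

Let $\omega:=(1-2\eta)^{-1}\geqslant1+\sqrt2\eta$. Applying (i) and (ii) alternately and using $\sum_jw_j\leqslant2W_i$, we get

$$Q_J\leqslant\Gamma\left(V_0+\sqrt2\eta\|\hat s-s\|+2W_i\|\hat d\|\right),\qquad\Gamma:=\omega^{J+2}\exp(J\chi^2/r^2).$$

By (3.1), $J+2\leqslant\frac{11}2N$ and $\ln\omega\leqslant2\eta/(1-2\eta)\leqslant4/(63N)$. Hence

$$\ln\Gamma\leqslant\frac{22}{63}+\frac5{16}<\ln2.$$

Finally, $\varepsilon_i\leqslant Q_J+W_i\|\hat d\|$, and (3.2) follows from $2\sqrt2\leqslant3$. $\square$

### 3.2 Linear convergence of the cycles

Within a cycle, the reference keeps its tilt, up to scaling, and takes the shift of the iterate. Between two cycles we do the opposite: the reference takes the tilt of the iterate and returns to the target shift. This produces the contraction and leads to the main result.

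**Theorem 3.3 (uniform global convergence)** *Suppose that (1.1) has a crossing constant $\chi$ and that (3.1) holds. Let $(0,s^*)\in T(x^*,\lambda^*)$. Then, for $0\leqslant i\leqslant p$,*

$$\varepsilon_i\leqslant\gamma^{-i}\left(\frac{2\|x_0-x^*\|}r+3\eta\|\bar s\|\right)+\gamma^{-p}\,\frac{6\|\lambda^*\|}r+5\psi(s^*).\tag{3.3}$$

*In particular, if $(0,\bar s)\in T(\bar x,\bar\lambda)$, then after $(p+1)(3p+1)$ steps the algorithm returns a point $(d,s)\in T(x,\lambda)$ such that*

$$\|(d,s-\bar s)\|\leqslant\gamma^{-p}\left(\frac{\|(x_0-\bar x,\bar\lambda)\|}\chi+\|\bar s\|\right).\tag{3.4}$$

**Proof.** Set $\beta:=3\gamma^{-p}\|\lambda^*\|/r+\frac52\psi(s^*)$.

For $i=0$, apply lemma 3.2 to $(0,s^*)\in T(x^*,\lambda^*)$. The initial shift is zero and $\|s^*\|\leqslant\|\bar s\|+\psi(s^*)$, so that

$$\varepsilon_0\leqslant\frac2r\|x_0-x^*\|+3\eta\|\bar s\|+\beta.$$

Let now $i\geqslant1$ and $\hat d:=d^{(i-1)}/W_{i-1}$. By (1.5),

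$$(\hat d,s^{(i-1)})\in T\big(x^{(i-1)},\lambda^{(i-1)}/W_{i-1}\big).$$

Crossing this point with $(0,s^*)\in T(x^*,\lambda^*)$ gives $(\hat d,s^*)\in T(\hat x,\hat\lambda)$ with

$$\|\hat x-x^{(i-1)}\|\leqslant\chi\|s^{(i-1)}-s^*\|\qquad\text{and}\qquad\|\hat\lambda\|\leqslant\|\lambda^*\|+\chi\|\hat d\|.$$

Cycle $i$ starts from $x^{(i-1)}$ and $s^{(i-1)}$, and $W_i/W_{i-1}=\gamma^{-4}$. Lemma 3.2 therefore yields

$$\varepsilon_i\leqslant c_1\|s^{(i-1)}-s^*\|+c_2\|d^{(i-1)}\|+\frac{3\gamma^{-p}}r\|\lambda^*\|+2\psi(s^*),$$

where

$$c_1:=\frac{2\chi}r+3\eta\qquad\text{and}\qquad c_2:=\frac{3\chi}{r\gamma^pW_{i-1}}+\frac5{\gamma^4}.$$

We have $\chi/r\leqslant1/(4\gamma)$, $\eta\leqslant1/(64\gamma)$, and $\gamma^pW_{i-1}\geqslant32$. Hence $\gamma c_1\leqslant\frac12+\frac3{64}$ and $\gamma c_2\leqslant\frac3{128}+\frac58$, and both are less than $\frac23$. By (2.1), $\|s^{(i-1)}-s^*\|\leqslant\psi(s^{(i-1)})+\psi(s^*)$. It follows that

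$$\varepsilon_i\leqslant\frac2{3\gamma}\left(\psi(s^{(i-1)})+\|d^{(i-1)}\|\right)+\beta\leqslant\frac{\varepsilon_{i-1}}\gamma+\beta.$$

Since $\sum_{j\geqslant0}\gamma^{-j}\leqslant2$, this proves (3.3).

For (3.4), take $s^*=\bar s$ and $i=p$. Then use $r\geqslant8\chi$, $3\eta\leqslant1$, and $2a+6b\leqslant8(a^2+b^2)^{1/2}$. Cycle $i$ has $p+4(p-i)+1$ steps, and these numbers add up to $(p+1)(3p+1)$. $\square$

The choice $\gamma=2$, $p\geqslant4$, and $r=4\chi\sqrt p$ gives (1.4). For a given $r\geqslant4\chi\max(2,\sqrt p)$, one may also take $\gamma=r/(4\chi)$. The rate per cycle is then $4\chi/r$. It has the form of the rate in (1.3), with a constant that no longer involves $g$, $l$, $u$, or the starting point.

For quadratic problems, the whole estimate can be expressed in terms of the data.

**Corollary 3.4 (convex quadratic problems)** *Given $H\succcurlyeq0$ and $A\neq0$, let $\chi$ be the constant of proposition 2.3 (i). There is a constant $C$, depending only on $H$ and $A$, with the following property. For all $g$, $l$, and $u$ such that the closest feasible problem is bounded below, the algorithm with $x_0=0$ and parameters satisfying (3.1) returns a residual*

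$$\|(d,s-\bar s)\|\leqslant C\gamma^{-p}\,(\|g\|+\|b\|),$$

*where $b$ is the vector of the finite components of $l$ and $u$.*

**Proof.** The set $\mathcal S$ is a polyhedron containing $[l,u]$, so that $\bar s\in\mathcal S$ and $\|\bar s\|\leqslant\|b\|$. Being a feasible and bounded convex quadratic problem, the closest feasible problem has a primal-dual solution (see [7; section 2]).

Fix the active bounds at that solution. The optimality conditions become a consistent system of linear equalities and inequalities in $(x,\lambda)$. Its matrix belongs to a finite family determined by $H$ and $A$, and its right-hand side has norm $O(\|g\|+\|b\|)$. By Hoffman's lemma [15; 1952], it has a solution whose norm is at most a constant, depending only on its matrix, times the norm of its right-hand side. Use that solution in (3.4). $\square$

For a nonpolyhedral problem, the closest feasible problem may have no multiplier. This happens for the minimization of $x\log x$ subject to $x=-1$. The freedom in the choice of $s^*$ in theorem 3.3 covers that situation.

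**Corollary 3.5 (absence of multiplier)** *Suppose that (1.1) has a crossing constant $\chi$, that $\bar s\in\mathcal S$, and that $(0,s^\circ)\in T(x^\circ,\lambda^\circ)$ for some $x^\circ$, $\lambda^\circ$, and $s^\circ$. Then there is a constant $C$, depending on the problem, $\chi$, and $x_0$, such that (3.1) implies $\varepsilon_p\leqslant C\gamma^{-p/3}$.*

**Proof.** Let $F(x,s):=f(x)+h(Ax+s)$ and choose $\tilde x$ with $F(\tilde x,\bar s)<\infty$. For $\rho\geqslant1$, let $(x_\rho,s_\rho)$ minimize

$$F(x,s)+\tfrac12\|x-\tilde x\|^2+\tfrac\rho2\|s\|^2.$$

Its optimality conditions read $(d_\rho,s_\rho)\in T(x_\rho,-\rho s_\rho)$, where $d_\rho:=\tilde x-x_\rho$.

By (1.2), $F(x,s)\geqslant F(x^\circ,s^\circ)+(\lambda^\circ)^{\mathsf T}(s-s^\circ)$ for all $(x,s)$. Comparing $(x_\rho,s_\rho)$ with $(\tilde x,\bar s)$ and using (2.1) gives

$$\tfrac12\|d_\rho\|^2+\tfrac\rho2\psi(s_\rho)^2\leqslant F(\tilde x,\bar s)-F(x_\rho,s_\rho)\leqslant C_1+\|\lambda^\circ\|\,\psi(s_\rho),$$

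with $C_1$ independent of $\rho$. Hence $\psi(s_\rho)=O(\rho^{-1/2})$ and $\|d_\rho\|=O(1)$.

Crossing $(0,s^\circ)\in T(x^\circ,\lambda^\circ)$ with this point yields $(0,s_\rho)\in T(x^*,\lambda^*)$, where $\|x^*\|=O(1)$ and $\|\lambda^*\|=O(\rho)$. Apply (3.3) with $i=p$ and $\rho=\gamma^{2p/3}$. $\square$

## 4 The first-order algorithm

### 4.1 Solving the subproblems

We call *elementary iteration* a computation made of a bounded number of vector operations, products by $A$ and $A^{\mathsf T}$, and evaluations of proximal mappings of positive multiples of $f$ and $h$. For a separable problem, these mappings act componentwise.

For a quadratic problem, the proximal mapping of $f$ requires solving a system with matrix $I+\alpha H$. This can be avoided when a factorization $H=R^{\mathsf T}R$ is available. One then appends the rows of $R$ to $A$, with $h_i(y_i)=y_i^2/2$, and uses the constant of the enlarged matrix.

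The subproblems are solved by Tseng's splitting method [25; 2000]. What matters here is that their cost does not depend on $w$.

**Lemma 4.1 (cost of a step)** *Let $t:=r\|A\|\geqslant1$ and $0<\eta\leqslant1/2$. For every $w>0$, a point satisfying (1.8) can be computed in $1+\lceil(2t+4)\ln(8t/\eta)\rceil$ elementary iterations.*

**Proof.** Let $z:=(x,\lambda)$, let $\zeta^*$ be the pair $(x^+,\lambda^+)$ of the exact step, and let $\zeta_0:=(x,\lambda-rs)$.

[A sufficient condition] We first show that (1.8) follows from

$$\|e\|\leqslant\tfrac\eta2\|\zeta_0-\zeta^*\|.\tag{4.1}$$

Let $z^+$ be the computed pair. By (1.7), $\zeta_0-z^+=r(d^+,s^+-s)-e$. The monotonicity of $T_w$ gives $\|z^+-\zeta^*\|\leqslant\|e\|$. Therefore (4.1) implies $(1-\eta)\|e\|\leqslant\frac\eta2r\|(d^+,s^+-s)\|$, and hence (1.8).

[The iteration] Write $T_w+(\,\cdot-z)/r=\mathcal B+K$, where

$$K(\xi,\mu):=(A^{\mathsf T}\mu,-A\xi)\qquad\text{and}\qquad\mathcal B:=\partial(wf)\times\partial(wh)^*+(\,\cdot-z)/r.$$

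This operator is strongly monotone with modulus $1/r$, and $\zeta^*$ is its zero. With $\alpha:=1/(2\|A\|)$, iterate

$$\tilde\zeta_k:=(I+\alpha\mathcal B)^{-1}(\zeta_k-\alpha K\zeta_k),\qquad\zeta_{k+1}:=\tilde\zeta_k-\alpha K(\tilde\zeta_k-\zeta_k).$$

By Moreau's decomposition, this is an elementary iteration. It satisfies $(\zeta_k-\zeta_{k+1})/\alpha\in(\mathcal B+K)(\tilde\zeta_k)$. It thus provides an element of $T_w(\tilde\zeta_k)$ whose error is $e=2t(\zeta_k-\zeta_{k+1})$.

Strong monotonicity gives $2(\zeta_k-\zeta_{k+1})^{\mathsf T}(\tilde\zeta_k-\zeta^*)\geqslant\|\tilde\zeta_k-\zeta^*\|^2/t$. Together with $\|\zeta_{k+1}-\tilde\zeta_k\|\leqslant\frac12\|\zeta_k-\tilde\zeta_k\|$ and the Cauchy-Schwarz inequality, this yields

$$\begin{aligned}\|\zeta_{k+1}-\zeta^*\|^2&\leqslant\|\zeta_k-\zeta^*\|^2-\tfrac34\|\zeta_k-\tilde\zeta_k\|^2-\tfrac1t\|\tilde\zeta_k-\zeta^*\|^2\\&\leqslant\left(1-\frac1{t+2}\right)\|\zeta_k-\zeta^*\|^2.\end{aligned}$$

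Hence $\|e\|\leqslant4t\exp(-k/(2t+4))\|\zeta_0-\zeta^*\|$. Condition (4.1) holds as soon as $k\geqslant(2t+4)\ln(8t/\eta)$. $\square$

### 4.2 Complexity

**Theorem 4.2 (first-order complexity)** *Suppose that (1.1) has a known crossing constant $\chi$ and that $(0,\bar s)\in T(\bar x,\bar\lambda)$. Let $\kappa:=\chi\|A\|$ and $p\geqslant4$. Then a point $(d,s)\in T(x,\lambda)$ satisfying (1.4) can be computed*

*(i) in $O(\kappa\,p^{5/2}\log(\kappa p))$ elementary iterations;*

*(ii) in $O(\kappa\log(2\kappa)\,p^2\log^3p)$ elementary iterations, if the problem is in one of the cases of proposition 2.3 and $\chi$ is at least the constant given there.*

*The hidden constants are absolute.*

**Proof.** Take $\gamma=2$, $r=4\chi\sqrt p$, and $\eta=1/(32p)$. By theorem 3.3, $O(p^2)$ steps suffice.

[(i)] Apply lemma 4.1 with $t=4\kappa\sqrt p$.

[(ii)] We perform each step by the method of point (i), run at a lower accuracy. With the notation of lemma 4.1, let $\mu_0:=\lambda-rs$. Define $\tilde f$, and $\tilde h$ through its conjugate, by

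$$\tilde f(\xi):=wf(\xi)+\mu_0^{\mathsf T}A\xi+\frac{\|\xi-x\|^2}{2r},\qquad\tilde h^*(\mu):=(wh)^*(\mu_0+\mu)+\frac{\|\mu_0+\mu-\lambda\|^2}{2r}.$$

The operator (1.2) of the problem $(\tilde f,\tilde h,A)$ is $(\xi,\mu)\mapsto(\mathcal B+K)(\xi,\mu_0+\mu)$. It has the zero $\zeta^*-(0,\mu_0)$, so that this problem is feasible. Its residuals are the vectors $e/r$.

The function $\tilde h$ is separable. The function $\tilde f/w$ differs from $f$ by an affine term and a positive multiple of $\|\cdot\|^2$. In cases (i) and (ii) of proposition 2.3, these terms join the separable part. In case (iii), they do not increase the ratio $\mu_2/\mu_1$, which is $1$ when $f$ is affine. Hence $\chi$ is a crossing constant of the new problem. Its proximal mappings reduce to those of $f$ and $h$.

Apply point (i) to this problem, starting from $x$, with $p':=\lceil\log_2(256p^{3/2})\rceil$ in place of $p$. By (1.4),

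$$\|e\|\leqslant\frac r\chi\,2^{-p'}\|\zeta_0-\zeta^*\|\leqslant\frac1{64p}\|\zeta_0-\zeta^*\|,$$

which is (4.1). A step thus costs $O(\kappa\,(p')^{5/2}\log(\kappa p'))=O(\kappa\log(2\kappa)\log^3p)$ elementary iterations. $\square$

These implementations of the steps do not use the existence of $\bar\lambda$. They therefore apply also in the setting of corollary 3.5.

Here is the consequence for the problem considered in [8].

**Corollary 4.3 (linear optimization)** *Suppose that the problem*

$$\min\{c^{\mathsf T}x:Ax=b,\ 0\leqslant x\leqslant u\}$$

*is feasible, with $c\ne0$, with $u\neq0$ finite, and with optimal value $\mathrm{val}$. Let $\chi$ be a known upper bound on the constant of proposition 2.3 (ii), let $\kappa=\chi\|A\|$, and let $p\geqslant4$. Then $O(\kappa\log(2\kappa)\,p^2\log^3p)$ elementary iterations produce a point $x\in[0,u]$ such that*

$$\|Ax-b\|\leqslant2^{1-p}\|u\|/\chi\qquad\text{and}\qquad c^{\mathsf T}x\leqslant\mathrm{val}+2^{1-p}\|c\|\,\|u\|.$$

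**Proof.** Scale $c$ so that $\chi\|c\|=\|u\|$. Let $f$ be the sum of $x\mapsto c^{\mathsf T}x$ and the indicator function of $[0,u]$, and let $h$ be the indicator function of $\{b\}$.

For any feasible $\xi$, there holds $(c,0)\in T(\xi,0)$. Crossing a primal-dual solution with this point gives a primal-dual solution $(\bar x,\bar\lambda)$ with $\|\bar\lambda\|\leqslant\chi\|c\|=\|u\|$.

With $x_0=0$, (1.4) then gives $\|(d,s)\|\leqslant\sqrt2\,2^{-p}\|c\|$, where $s=b-Ax$. This proves the first inequality. By (2.4), $c^{\mathsf T}x-\mathrm{val}\leqslant\chi\|c\|\|s\|+\|u\|\|d\|=\|u\|(\|s\|+\|d\|)$, which proves the second. $\square$

When $A$ is totally unimodular, the entries of each $B^{-1}$ are $0$ or $\pm1$, so that one can take $\chi=\min(m,n)$. For the incidence matrix of a graph with $m$ nodes and maximal degree $\Delta$, this gives $\kappa\leqslant m\sqrt{2\Delta}$. That value is valid for all convex arc costs, capacities, and supplies, including supplies that cannot be routed.

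### 4.3 A lower bound

The factor $\kappa$ in theorem 4.2 is already necessary for linear equations. This is classical [18; 1992]; we give a short proof adapted to (1.4).

Take for $f$ the zero function and for $h$ the indicator function of $\{b\}$, with $A$ square. We say that a method started from zero is *support preserving* if each vector that it forms is of one of two kinds:

- the product of an earlier vector by $A$ or $A^{\mathsf T}$;
- a vector that vanishes in every coordinate in which $b$ and all the earlier vectors vanish.

Linear combinations and proximal evaluations are of the second kind. The methods of theorem 4.2 are therefore support preserving.

**Proposition 4.4 (the factor $\kappa$ is necessary)** *For every $\kappa>1$ and $p\geqslant1$, there is such a problem, with a crossing constant $\chi\geqslant\theta(A)$ satisfying $\chi\|A\|\leqslant\kappa$, on which any support preserving method needs at least $(\kappa-1)p/3-1$ products to satisfy (1.4) with $x_0=0$.*

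**Proof.** Let $q:=(\kappa-1)/(\kappa+1)$, $n\geqslant\kappa p+2$, and $b:=(1,0,\dots,0)$. Let $A$ be lower bidiagonal, with diagonal entries $1$ and subdiagonal entries $-q$. Then $\theta(A)\leqslant\|A^{-1}\|\leqslant\chi:=1/(1-q)$, and $\chi\|A\|\leqslant\kappa$. The primal-dual solution is $\bar x=(1,q,\dots,q^{n-1})$ and $\bar\lambda=0$, and $\|\bar x\|\leqslant(1-q^2)^{-1/2}$.

Suppose that the method makes $k\leqslant n-2$ products; otherwise there is nothing to prove. Its output $x$ vanishes beyond coordinate $k+1$. The vector $v:=(q^{k+1},q^k,\dots,1,0,\dots,0)$ therefore satisfies $v^{\mathsf T}Ax=0$. Hence $s=b-Ax$ verifies

$$\|s\|\geqslant\frac{v^{\mathsf T}b}{\|v\|}\geqslant q^{k+1}(1-q^2)^{1/2}\geqslant q^{k+1}\frac{\|\bar x\|}\chi.$$

Thus (1.4) requires $q^{k+1}\leqslant2^{-p}$. Since $\ln(1/q)\leqslant2/(\kappa-1)$, this gives $k+1\geqslant(\kappa-1)p/3$. $\square$

## 5 Perspectives

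Apart from logarithms of $\kappa$ and $p$, the bounds of theorem 4.2 (ii) and proposition 4.4 differ by a factor $p$. It comes from the fact that every cycle visits all the scales of the weight. We do not know whether a first-order method can avoid this factor without a cost in the dimension. A rule that skips the scales at which the iterates hardly move is a natural candidate.

The constants of proposition 2.3 involve all the submatrices, whereas the proofs only cross points that are associated with the iterates. A bound in terms of the submatrices actually encountered would be more informative for dense matrices. It might also lead to a rule for adapting $r$ during the run. We have made no numerical experiments, and the numerical constants in (3.1) have not been optimized.

Two extensions are left open. The first concerns problems that remain unbounded after the shift, for which one would like to compute the smallest tilt together with the smallest shift. The second concerns conic constraints. Section 3 uses separability only through the crossing property, so it applies to any class of conic problems for which that property can be established.

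## References

[1] R.K. Ahuja, A.V. Goldberg, J.B. Orlin, R.E. Tarjan (1992). Finding minimum-cost flows by double scaling. *Mathematical Programming*, 53, 243–266.

[2] R. Andrews, J. Carpentier, A. Taylor (2025). Augmented Lagrangian methods for infeasible convex optimization problems and diverging proximal-point algorithms. arXiv:2506.22428.

[3] D. Applegate, M. Díaz, O. Hinder, H. Lu, M. Lubin, B. O'Donoghue, W. Schudy (2021). Practical large-scale linear programming using primal-dual hybrid gradient. *Advances in Neural Information Processing Systems*, 34.

[4] D. Applegate, O. Hinder, H. Lu, M. Lubin (2023). Faster first-order primal-dual methods for linear programming using restarts and sharpness. *Mathematical Programming*, 201, 133–184.

[5] P. Armand, N.N. Tran (2019). An augmented Lagrangian method for equality constrained optimization with rapid infeasibility detection capabilities. *Journal of Optimization Theory and Applications*, 181, 197–215.

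[6] A. Ben-Tal, M. Teboulle (1990). A geometric property of the least squares solution of linear equations. *Linear Algebra and its Applications*, 139, 165–170.

[7] A. Chiche, J.Ch. Gilbert (2016). How the augmented Lagrangian algorithm can deal with an infeasible convex quadratic optimization problem. *Journal of Convex Analysis*, 23, 425–459.

[8] R. Cole, C. Hertrich, Y. Tao, L.A. Végh (2024). A first order method for linear programming parameterized by circuit imbalance. In *Integer Programming and Combinatorial Optimization (IPCO 2024)*. Springer.

[9] W. Cook, A.M.H. Gerards, A. Schrijver, É. Tardos (1986). Sensitivity theorems in integer linear programming. *Mathematical Programming*, 34, 251–264.

[10] Y.-H. Dai, L. Zhang (2023). The augmented Lagrangian method can approximately solve convex optimization with least constraint violation. *Mathematical Programming*, 200, 633–667.

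[11] F. Delbos, J.Ch. Gilbert (2005). Global linear convergence of an augmented Lagrangian algorithm for solving convex quadratic optimization problems. *Journal of Convex Analysis*, 12, 45–69.

[12] A. Forsgren, G. Sporre (2001). On weighted linear least-squares problems related to interior methods for convex quadratic programming. *SIAM Journal on Matrix Analysis and Applications*, 23, 42–56.

[13] O. Hinder (2024). Worst-case analysis of restarted primal-dual hybrid gradient on totally unimodular linear programs. *Operations Research Letters*, 57.

[14] D.S. Hochbaum, J.G. Shanthikumar (1990). Convex separable optimization is not much harder than linear optimization. *Journal of the ACM*, 37, 843–862.

[15] A.J. Hoffman (1952). On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49, 263–265.

[16] D. Klatte, G. Thiere (1995). Error bounds for solutions of linear equations and inequalities. *Zeitschrift für Operations Research*, 41, 191–214.

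[17] O.L. Mangasarian, T.-H. Shiau (1987). Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems. *SIAM Journal on Control and Optimization*, 25, 583–595.

[18] A.S. Nemirovsky (1992). Information-based complexity of linear operator equations. *Journal of Complexity*, 8, 153–175.

[19] R.T. Rockafellar (1976). Augmented Lagrangians and applications of the proximal point algorithm in convex programming. *Mathematics of Operations Research*, 1, 97–116.

[20] A. Salim, L. Condat, D. Kovalev, P. Richtárik (2022). An optimal algorithm for strongly convex minimization under affine constraints. In *Proceedings of the 25th International Conference on Artificial Intelligence and Statistics*.

[21] M.V. Solodov, B.F. Svaiter (1999). A hybrid projection-proximal point algorithm. *Journal of Convex Analysis*, 6, 59–70.

[22] G.W. Stewart (1989). On scaled projections and pseudoinverses. *Linear Algebra and its Applications*, 112, 189–193.

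[23] É. Tardos (1986). A strongly polynomial algorithm to solve combinatorial linear programs. *Operations Research*, 34, 250–256.

[24] M.J. Todd (1990). A Dantzig-Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. *Operations Research*, 38, 1006–1018.

[25] P. Tseng (2000). A modified forward-backward splitting method for maximal monotone mappings. *SIAM Journal on Control and Optimization*, 38, 431–446.

[26] S.A. Vavasis, Y. Ye (1996). A primal-dual interior point method whose running time depends only on the constraint matrix. *Mathematical Programming*, 74, 79–120.
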